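# Static Regret in Aggregative Games with Feedback Delays: A Sharp Threshold and the Price of an Unknown Learning Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how small the static regret of an online aggregative game (AG) can be. Each player is compared with the Nash equilibrium of the cumulative game, with its opponents fixed at that equilibrium. The games are strongly monotone, have no coupled constraints, and have linear cost terms that vary arbitrarily in a bounded set. We give a necessary and sufficient condition for a weighted sum of static regrets to be sublinear. It implies that a player with a full-dimensional strategy set, whose marginal cost depends on the other players, has linear worst-case static regret under every algorithm. For linear-quadratic games with a fixed Jacobian and an interior benchmark, we find the minimax total regret up to constant factors. With a known learning time $T$, feedback delay $\tau$ and $D=\tau+1$, it grows as $D\log(T/D)$, $D^{2/3}T^{1/3}$ or $T$, according to the sign of one eigenvalue, and a distributed algorithm attains it. The middle case contains the Cournot market with constant marginal costs. In that case the optimal rate rises to $\sqrt{DT}$ if $T$ is unknown.**

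***Index Terms*— Aggregative games, feedback delays, lower bounds, static regret, unknown learning time.**

## I. INTRODUCTION

In an online game, costs change over time and are revealed only after strategies have been chosen. Most distributed algorithms for such games are evaluated by dynamic regrets, which compare the play with the equilibrium of each stage [1]–[4]. The resulting bounds involve the variation $\Theta^T$ of the stage equilibria and are informative only when $\Theta^T$ is small.

Liu *et al.* [1] studied AGs with a feedback delay $\tau$ and bounded each player's dynamic regret by
$$\mathcal O\big(T^{\frac12+l}\sqrt{\Theta^T+1}+\sqrt{\tau+1}\,T^{1-\frac l2}+(\tau+1)\sqrt T\big),\qquad 0<l<\tfrac12 .$$
They also introduced a static regret, whose benchmark is the Nash equilibrium of the cumulative game, and identified it with the case $\Theta^T=0$. Read as a guarantee, this would give every player a static regret of $\mathcal O(T^{5/6})$ for a fixed delay. In addition, they presented learning rates that do not depend on $T$ as an advantage of their method. We ask how far this static bound can be improved, and what independence of $T$ costs.

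The closest result is due to Chen *et al.* [5], who bound the sum of these static regrets by a constant in continuous time, without delay and under conditions on the parameters. The discrete-time bounds that they survey, for various regrets, are of order $\sqrt T$ or larger. The static regret in [6] is different, since it evaluates costs at the opponents' actual strategies. For zero-sum games, the cumulative saddle point serves as the benchmark in [7], [8], and [7] shows that matching its value is incompatible with the usual individual regrets. We know of no earlier characterization or minimax rate for the regret of [1], [5] in general-sum games.

The main contributions are as follows. They concern strongly monotone AGs without coupled constraints and with arbitrary bounded linear cost terms.

1) We characterize when a weighted sum of static regrets can be sublinear (Theorem 1). Sufficiency follows from the usual linearization, and the new part is necessity. For a single player with a full-dimensional strategy set, the condition fails whenever the others affect its marginal cost. Thus the static reading of the bound in [1] cannot hold for any algorithm. This says nothing against its dynamic reading.

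2) For linear-quadratic games with a fixed Jacobian and an interior benchmark, we find the minimax total regret, uniformly across the threshold between logarithmic and linear growth (Theorem 2). At the threshold it is of order $(\tau+1)^{2/3}T^{1/3}$, which is below the square-root rate. The algorithm uses a regularizer designed for this benchmark.

3) At the same threshold, the optimal rate without knowledge of $T$ is $\sqrt{(\tau+1)T}$ (Theorem 3). In standard online learning an unknown horizon costs a constant factor [9], although it is known to matter for nonconvex approachability [10]. Here it changes the exponent.

Section II formulates the problem. Section III gives the algorithm and the results, Section IV applies them to a market, and Section V concludes. The proofs are in the Appendix.

*Notations.* $P_\Omega$ is the Euclidean projection onto $\Omega$, $[z]_+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. The transpose of $x$ is $x^\top$. We write $f\asymp g$ if $f=\mathcal O(g)$ and $g=\mathcal O(f)$.

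## II. PROBLEM FORMULATION

The players $\mathcal V=\{1,\dots,N\}$ communicate over digraphs $(\mathcal V,\mathcal E_t)$ with weight matrices $\mathcal A_t=(a_{ij}^t)$. For $i\ne j$, $a^t_{ij}>0$ if and only if $(j,i)\in\mathcal E_t$.

### A. AG with feedback delays

Player $i$ chooses $x_i$ from a compact convex set $\Omega_i$. After a translation, $0\in\Omega_i$. Let $C_x$ be the diameter of $\Omega=\prod_i\Omega_i$. A game $J$ has costs $J_i(x)=h_i(x_i,s(x))$, where $s(x)=\frac1N\sum_j\varphi_j(x_j)$. Define
$$H_i(x_i,\eta)=\nabla_{x_i}h_i(x_i,\eta)+\tfrac1N\nabla\varphi_i(x_i)\nabla_sh_i(x_i,\eta),$$
and let $F(x)$ be the vector with blocks $F_i(x)=H_i(x_i,s(x))=\nabla_{x_i}J_i(x)$.

Fix a family $\mathcal J$ of such games with common maps $\varphi_i$, and let $G$ bound $\|F\|$ on $\Omega$ for all of them. A sequence of games is *admissible* if
$$J_{i,t}(x)=J^{(t)}_i(x)-b_{i,t}^\top x_i,\qquad J^{(t)}\in\mathcal J,\quad \|b_t\|\le 3G. \tag{1}$$
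The vector $b_t$ represents changing prices or marginal costs. The maps of the game at time $t$ are denoted by $H_{i,t}$ and $F_t$. We omit coupled constraints, because they do not enter the static benchmark of [1]. Our instances belong to the model of [1] with $g_{i,t}\equiv-1$.

The game at time $t$ is revealed after $x_{t+\tau}$ has been chosen. Put $D=\tau+1$. An *algorithm* chooses $x_t\in\Omega$ from the games at times $1,\dots,t-D$ and a random seed. It may know $\mathcal J$, $\tau$ and $T$, and it is *horizon-free* if it does not use $T$. Our lower bounds hold for all such algorithms, including centralized ones. Our upper bounds use only local gradients and communication with neighbors.

### B. Assumptions for the AG model

*Assumption 1:* Each $\mathcal A_t$ is doubly stochastic with a positive diagonal, and its positive entries are at least $a>0$. For some $Q$, the union of any $Q$ consecutive digraphs is strongly connected.

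*Assumption 2:* Each $\varphi_i$ is continuously differentiable. There are $\mu,\mu^H>0$ such that, for every game in $\mathcal J$:

1) each $h_i$ is continuously differentiable, and $H_i(x_i,\cdot)$ is $\mu^H$-Lipschitz;

2) $(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2$ for all $x,y\in\Omega$.

The next assumption is used only for the sharp rates.

*Assumption 3:* $\mathcal J$ consists of one game, with $F(x)=Ax$ and $\|A\|\le L$. The set $\Omega$ contains the ball of radius $2\delta>0$ about the origin.

Assumptions 1 and 2 hold throughout. Unless stated otherwise, $C$ and the constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $N,a,Q,\Omega,\varphi_i,\mu,\mu^H,G,L,\delta$. In particular, they do not depend on $T$ or $\tau$.

### C. Static regrets

The *benchmark* $x^*=x^*(T)$ is the Nash equilibrium on $\Omega$ of the game with costs $\sum_{t\le T}J_{i,t}$. It exists and is unique [11, Theorem 2.3.3]. The static regret of player $i$ is
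$$\mathcal R_i^T=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i}^*)-J_{i,t}(x_i^*,x_{-i}^*)\big). \tag{2}$$
For weights $\omega\in[0,1]^N$, let $\mathcal R^T_\omega=\sum_i\omega_i\mathcal R_i^T$. The *total regret* is $\mathcal R^T=\sum_i\mathcal R^T_i$. Unlike in online optimization, the loss in (2) is not known even after the feedback arrives, because $x^*_{-i}$ depends on the future.

For a game $J$, define the Nikaido–Isoda function [12] and its linearization gap by
$$\Psi_\omega(x,y)=\sum_i\omega_i\big(J_i(x_i,y_{-i})-J_i(y)\big),\qquad
\Delta_\omega(x,y)=\sum_i\omega_iF_i(x)^\top(x_i-y_i)-\Psi_\omega(x,y). \tag{3}$$
We add a subscript $t$ for the game at time $t$, and drop $\omega$ when $\omega=\mathbf 1$. Then $\mathcal R_\omega^T=\sum_t\Psi_{\omega,t}(x_t,x^*)$. The linear terms in (1) do not change $\Delta_\omega$. By Assumption 2, $J_{i,t}$ is $\mu$-strongly convex in $x_i$, so
$$\Psi_{\omega,t}(x,y)\ge\sum_i\omega_i\Big(F_{i,t}(y)^\top(x_i-y_i)+\frac\mu2\|x_i-y_i\|^2\Big). \tag{4}$$

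## III. MAIN RESULTS

The algorithm has parameters $\lambda_t>0$, $\rho\in\mathbb R$ and $\beta\ge0$. Set $w_t=\lambda_t+2\rho t+\beta t^2$, $z_{i,1}=0$ and $\eta_{i,1}=\varphi_i(0)$. Player $i$ runs
$$\begin{aligned}
x_{i,t}&=z_{i,\max\{t-\tau,1\}},\\
\eta_{i,t+1}&=\sum_{j=1}^Na_{ij}^t\eta_{j,t}+\varphi_i(x_{i,t+1})-\varphi_i(x_{i,t}),\\
v_{i,t}&=H_{i,t}(x_{i,t},\eta_{i,t}),\\
z_{i,t+1}&=P_{\Omega_i}\Big(\frac{(2\rho+\beta t)\sum_{l\le t}z_{i,l}-\sum_{l\le t}v_{i,l}}{w_t}\Big).
\end{aligned} \tag{5}$$
The gradient $v_{i,t}$ arrives at time $t+\tau$, and $z_{i,t+1}$ is played in the next round, so (5) respects the delay.

*Remark 1:* The estimate $\eta_{i,t}$ of the aggregate is the one used in [1], [13]. For $\beta=0$, the update of $z_{i,t}$ is follow-the-regularized-leader [14], [15]. The new ingredient is the regularizer $\frac\beta2\|\sum_{l\le t}(y-z_{i,l})\|^2$, which supplies curvature $\beta t^2$. It can be large at a general comparator. At an interior benchmark of a linear-quadratic game, the equilibrium condition pays for it.

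The first result describes when static regrets can be sublinear.

*Theorem 1:* Let $\omega\in[0,1]^N$, and consider the condition
$$\Delta_\omega(x,y)\ge0\quad\text{for all }x,y\in\Omega\text{ and all games in }\mathcal J. \tag{6}$$

1) If (6) holds, then (5) with $\lambda_t=\sqrt{D(t+D)}$ and $\rho=\beta=0$ is horizon-free and gives $\mathcal R_\omega^T\le\mathcal O(\sqrt{DT})$ for all admissible sequences and all $T\ge D$.

2) If (6) fails, there are $c,T_0>0$, depending on $\mathcal J$ and $\omega$, with the following property. For every $\tau\ge0$, $T\ge T_0$ and every algorithm, some admissible sequence in which the game changes at most once gives $\mathbb E\mathcal R_\omega^T\ge cT$.

*Corollary 1:* Suppose that $\Omega_i$ has a nonempty interior. For a fixed delay, the worst-case value of $\mathbb E\mathcal R_i^T$ can be made $o(T)$ if and only if $F_i(x)$ does not depend on $x_{-i}$ in any game of $\mathcal J$.

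*Proof:* See Appendix B for both statements.

Condition (6) holds when $\Psi_\omega(x,\cdot)$ is concave. Concavity assumptions of this kind are known to make gradient methods converge in fixed games [16], [17]. Theorem 1 shows that (6) is unavoidable for static regrets, even under strong monotonicity.

By Corollary 1, we turn to the total regret. Under Assumption 3, let $\Lambda$ be the block-diagonal part of $A$, with one block per player. Then $\Lambda$ is symmetric, $\mu I\preceq\Lambda\preceq LI$, and
$$\Psi_t(x,y)=F_t(y)^\top(x-y)+\tfrac12(x-y)^\top\Lambda(x-y),\qquad \Delta(x,y)=(x-y)^\top\big(A-\tfrac12\Lambda\big)(x-y). \tag{7}$$
Let $\sigma\in[-L,L]$ be the smallest eigenvalue of $\frac12(A+A^\top-\Lambda)$. Condition (6) for $\omega=\mathbf 1$ is then $\sigma\ge0$. For $T\ge D$, put $n=\lfloor T/D\rfloor$ and
$$r=\begin{cases}\sigma^{-1}\log(1+\sigma n^{1/3}),&\sigma>0,\\ n^{1/3}+\sigma^2n,&\sigma\le0.\end{cases} \tag{8}$$
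An admissible sequence is *interior at $T$* if $\Omega$ contains the ball of radius $\delta$ about $x^*(T)$. Let $\mathcal M^T$ be the infimum over algorithms of the supremum of $\mathbb E\mathcal R^T$ over such sequences.

*Theorem 2:* Under Assumption 3, for all $T\ge D$,
$$\mathcal M^T\asymp Dr,$$
with constants independent of $\sigma$. The upper bound is attained by (5) with
$$\rho=\min\Big\{\sigma,\frac\mu6\Big\},\qquad \beta=\frac{\mu\delta}{4C_xT},\qquad \lambda_t=Dr+\frac{2[-\sigma]_+^2}{\beta}. \tag{9}$$

*Proof:* See Appendix C.

For a fixed game and $T/D\to\infty$, the rate is $D\log(T/D)$ if $\sigma>0$, $D^{2/3}T^{1/3}$ if $\sigma=0$, and $T$ if $\sigma<0$. The middle rate holds throughout the window $|\sigma|\le(D/T)^{1/3}$. The parameters (9) depend on $T$, and at $\sigma=0$ this cannot be avoided.

*Theorem 3:* Suppose that Assumption 3 holds and $\sigma=0$. For every $\tau\ge0$ and every horizon-free algorithm, there is a deterministic infinite admissible sequence, interior at every $T$, such that
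$$\limsup_{T\to\infty}\frac{\mathbb E\mathcal R^T}{\sqrt{DT}}\ge\frac{\mu\delta^2}{3200}.$$
By Theorem 1, the order $\sqrt{DT}$ is therefore optimal for horizon-free algorithms.

*Proof:* See Appendix D.

*Remark 2:* The doubling trick fails because regrets over consecutive periods do not add up: the benchmark of the whole run also changes the losses in (2). For $\sigma>0$, Lemma 2 with $\lambda_t=D$, $\rho=\sigma$ and $\beta=0$ gives the horizon-free bound $\mathcal O\big(D+D\sigma^{-1}\log(1+\sigma T/D)\big)$. Thus, for a fixed linear-quadratic game, an unknown learning time changes the order of growth exactly when $\sigma=0$.

## IV. AN EXAMPLE

Consider the prosumer market of [1] with $N\ge2$ players, traded volumes in $\Omega_i=[-1,1]$, a linear price and quadratic generation costs:
$$J_{i,t}(x)=\sigma x_i^2+c_{i,t}x_i-\Big(q_t-\sum_{j=1}^Nx_j\Big)x_i,\qquad|\sigma|\le\tfrac14. \tag{10}$$
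Here $b_{i,t}=q_t-c_{i,t}$, $A=(1+2\sigma)I+\mathbf 1\mathbf 1^\top$ and $\Lambda=(2+2\sigma)I$. Assumptions 2 and 3 hold with $\mu=\delta=\frac12$. Since
$$\tfrac12(A+A^\top-\Lambda)=\sigma I+\mathbf 1\mathbf 1^\top,$$
the eigenvalue $\sigma$ is the quadratic coefficient of the generation cost. Each individual static regret is linear in the worst case, by Corollary 1. For interior benchmarks, the optimal growth of the total regret is as follows.

| Marginal generation cost | $T$ known | $T$ unknown |
|---|---|---|
| increasing ($\sigma>0$) | $D\log(T/D)$ | $D\log(T/D)$ |
| constant ($\sigma=0$) | $D^{2/3}T^{1/3}$ | $\sqrt{DT}$ |
| decreasing ($\sigma<0$) | $T$ | $T$ |

The textbook Cournot market therefore lies exactly at the threshold. It also shows that the interior condition in Theorem 2 cannot be dropped.

*Proposition 1:* Consider (10) with $N=2$, $\sigma=0$ and a known $T\ge2D$. Over all admissible sequences, the minimax total regret is of order $\sqrt{DT}$.

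*Proof:* See Appendix E.

## V. CONCLUSIONS

For strongly monotone AGs without coupled constraints, we have characterized when static regrets can be sublinear. For linear-quadratic games with a fixed Jacobian and an interior benchmark, we have found the optimal dependence on the learning time, the delay and the distance to the threshold. At the threshold, knowing the learning time lowers the exponent from $1/2$ to $1/3$. Sharp rates for nonlinear games, the optimal dependence on the network, and active coupled constraints are not treated here.

## VI. APPENDIX

### A. Some preliminary lemmas

We use the following fact [18]. Under Assumption 1, there are $\Gamma>0$ and $\theta\in(0,1)$, depending only on $N,a,Q$, such that every entry of $\mathcal A_{t-1}\cdots\mathcal A_l$ is within $\Gamma\theta^{t-l}$ of $1/N$ for all $l\le t$. The empty product is $I$.

*Lemma 1:* In (5), $\|v_{i,t}\|\le C$ and
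$$\sum_{t=1}^T\|v_{i,t}-F_{i,t}(x_t)\|\le C\Big(1+\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|\Big). \tag{11}$$

*Proof:* Put $\epsilon_{j,1}=\varphi_j(0)$ and $\epsilon_{j,l}=\varphi_j(x_{j,l})-\varphi_j(x_{j,l-1})$ for $l\ge2$. Then
$$\eta_{i,t}=\sum_{l\le t}\sum_j[\mathcal A_{t-1}\cdots\mathcal A_l]_{ij}\,\epsilon_{j,l},\qquad s(x_t)=\frac1N\sum_{l\le t}\sum_j\epsilon_{j,l}.$$
Hence $\|v_{i,t}-F_{i,t}(x_t)\|\le\mu^H\Gamma\sum_{l\le t}\theta^{t-l}\sum_j\|\epsilon_{j,l}\|$. Both claims follow, since $\varphi_j$ is bounded and Lipschitz on $\Omega_j$ and $\|F_t\|\le4G$. ∎

*Lemma 2:* Suppose that $\lambda_0>0$, $0\le\beta T\le\mu$, and, for $1\le t\le T$, $0\le\lambda_t-\lambda_{t-1}\le1$ and $w_t>0$. Put $W=\sum_{t=1}^T1/w_t$. Then, for every $i$ and every $y\in\Omega_i$, algorithm (5) satisfies
$$\sum_{t=1}^T\Big(F_{i,t}(x_t)^\top(x_{i,t}-y)-\rho\|x_{i,t}-y\|^2\Big)\le\frac\beta2\Big\|\sum_{t=1}^T(x_{i,t}-y)\Big\|^2+C(1+|\rho|)(1+\lambda_T+DW). \tag{12}$$

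*Proof:* Write $z_t=z_{i,t}$ and $v_t=v_{i,t}$, and define
$$\Phi_t(y)=\frac{\lambda_t}2\|y\|^2+\sum_{l\le t}\big(v_l^\top(y-z_l)+\rho\|y-z_l\|^2\big)+\frac\beta2\Big\|\sum_{l\le t}(y-z_l)\Big\|^2 .$$
This quadratic has Hessian $w_tI$, and $z_{t+1}$ minimizes it over $\Omega_i$ for every $t\ge0$. The terms with $l=t$ vanish at $y=z_t$. Therefore $\Phi_t(z_t)\ge\Phi_{t-1}(z_t)$ and $\nabla\Phi_t(z_t)=\nabla\Phi_{t-1}(z_t)+u_t$, where
$$u_t=v_t+(\lambda_t-\lambda_{t-1})z_t+\beta\sum_{l<t}(z_t-z_l),\qquad\|u_t\|\le C.$$
Optimality of $z_t$ gives $\nabla\Phi_{t-1}(z_t)^\top(z_{t+1}-z_t)\ge0$, so
$$\Phi_t(z_t)\ge\Phi_t(z_{t+1})\ge\Phi_t(z_t)+u_t^\top(z_{t+1}-z_t)+\frac{w_t}2\|z_{t+1}-z_t\|^2 .$$
It follows that $\|z_{t+1}-z_t\|\le2\|u_t\|/w_t$ and $\Phi_t(z_{t+1})\ge\Phi_{t-1}(z_t)-\|u_t\|^2/(2w_t)$. Since $\Phi_0(z_1)=0$, we get $\Phi_T(y)\ge-CW$ for all $y\in\Omega_i$, that is,
$$\sum_{t=1}^T\big(v_t^\top(z_t-y)-\rho\|z_t-y\|^2\big)\le\frac{\lambda_T}2\|y\|^2+\frac\beta2\Big\|\sum_{t=1}^T(z_t-y)\Big\|^2+CW. \tag{13}$$

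The bound on the increments holds for every player. It gives $\sum_{t\le T}\|x_{i,t}-z_t\|\le C\tau W$ and $\sum_{t<T}\|x_{t+1}-x_t\|\le CW$. Replacing $z_t$ by $x_{i,t}$ in (13) changes the two sides by at most $C(1+|\rho|+\beta T)\tau W$. By (11), replacing $v_t$ by $F_{i,t}(x_t)$ then costs at most $C(1+W)$. This proves (12). ∎

The remaining tools serve the lower bounds under Assumption 3. Let $e$ be a unit eigenvector of $\frac12(A+A^\top-\Lambda)$ for $\sigma$. Put $\alpha=e^\top Ae\in[\mu,L]$ and $K=2L^2/\mu$. As in [19], we keep the game constant on blocks of $D$ rounds. Given $\kappa>0$ and scalars $\xi_k$, set
$$b_t=\kappa\xi_kAe\qquad\text{for }(k-1)D<t\le kD.$$

Let $(\xi_k)$ be bounded and adapted to a filtration $(\mathcal F_k)$ that is independent of the algorithm's seed. We condition on the seed, so that the strategies in block $k$ are $\mathcal F_{k-1}$-measurable. Write $\mathbb E_{k-1}$ for the expectation given $\mathcal F_{k-1}$, and put $p_k=\mathbb E_{k-1}\xi_k$ and $\varepsilon_k=\xi_k-p_k$.

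*Lemma 3:* Let $\zeta$ be a bounded random variable with $\kappa\zeta e\in\Omega$. For every algorithm and every $t$ in block $k$,
$$\kappa^{-2}\,\mathbb E_{k-1}\Psi_t(x_t,\kappa\zeta e)\ge\mathbb E_{k-1}\big[\alpha\varepsilon_k\zeta-\sigma(p_k-\zeta)^2\big]-K\big(\mathbb E_{k-1}[p_k-\zeta]\big)^2. \tag{14}$$

*Proof:* Write $x_t=\kappa(p_ke+y)$ and $d=p_k-\zeta$. Then $F_t(\kappa\zeta e)=-\kappa(d+\varepsilon_k)Ae$. By (7) and $\sigma=\alpha-\frac12e^\top\Lambda e$,
$$\kappa^{-2}\Psi_t(x_t,\kappa\zeta e)=-\sigma d^2-\alpha\varepsilon_kd-\varepsilon_ky^\top Ae+d\,y^\top(\Lambda-A)e+\tfrac12y^\top\Lambda y .$$
Both $y$ and $p_k$ are $\mathcal F_{k-1}$-measurable. So the second term has conditional mean $\alpha\mathbb E_{k-1}[\varepsilon_k\zeta]$, and the third has conditional mean zero. The last two have conditional mean at least
$$-2L\|y\|\,|\mathbb E_{k-1}d|+\tfrac\mu2\|y\|^2\ge-K(\mathbb E_{k-1}d)^2 .\qquad∎$$

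In Appendices C and D we take $\kappa=\delta/10$ and $|\xi_k|\le10$. Then $\|b_t\|\le G$, and the benchmark at any time is $\kappa e$ times the time average of the scalars used so far. Its norm is at most $\delta$, so the sequence is admissible and interior at every time.

Let $\nu\ge1$ be a bounded stopping time and $\zeta=\nu^{-1}\sum_{k\le\nu}\xi_k$. Since $\{k\le\nu\}\in\mathcal F_{k-1}$, summing (14) gives
$$\frac{\mathbb E\mathcal R^{\nu D}}{\kappa^2D}\ge\mathbb E\sum_{k\le\nu}\Big(\alpha\varepsilon_k\zeta-\sigma(p_k-\zeta)^2-K\big(\mathbb E_{k-1}[p_k-\zeta]\big)^2\Big). \tag{15}$$

Finally, we use a process of the kind employed for quadratic losses in [20]. Let $\gamma_1,\dots,\gamma_m\ge0$ satisfy $\sum_k\gamma_k^2\le\frac12$. The *walk with gains $\gamma_k$* starts at $p_1=0$. For $k\le m$, it draws $\xi_k\in\{-1,1\}$ with conditional mean $p_k$ and sets $p_{k+1}=p_k+\gamma_k\varepsilon_k$. Each $p_{k+1}$ is a convex combination of $p_k$ and $\xi_k$, so $|p_{k+1}|\le1$. The $\varepsilon_k$ are martingale differences, and
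$$V_k:=\mathbb E\varepsilon_k^2=1-\mathbb Ep_k^2=1-\sum_{j<k}\gamma_j^2V_j\in[\tfrac12,1].$$

### B. Proofs of Theorem 1 and Corollary 1

*Part 1).* By (3) and (6), $\mathcal R_\omega^T\le\sum_i\omega_i\sum_tF_{i,t}(x_t)^\top(x_{i,t}-x_i^*)$. Apply Lemma 2 with $y=x_i^*$. The claim follows from $\lambda_T\le\sqrt{2DT}$ and $W\le2\sqrt{T/D}$.

*Part 2).* We compare two sequences with a common beginning, as in [7], [21]. Choose $J\in\mathcal J$ and $p,q\in\Omega$ with $\Delta_\omega(p,q)=-d<0$. Let
$$m=\lfloor\epsilon T\rfloor,\qquad\epsilon=\min\Big\{\frac12,\frac{\mu d}{32G^2}\Big\},$$
and write $\|x\|_\omega^2=\sum_i\omega_i\|x_i\|^2$. Both sequences use $J^{(t)}=J$.

In sequence I, $b_t=F(p)$ for all $t$. Its benchmark is $p$, so (4) gives
$$\mathcal R_\omega^{T,\mathrm I}\ge\frac\mu2\sum_{t\le m}\|x_t-p\|_\omega^2 .$$

Sequence II agrees with sequence I for $t\le m$ and then uses
$$b_t=F(q)+\frac m{T-m}\big(F(q)-F(p)\big).$$
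It is admissible, and the average of $b_t$ is $F(q)$. Hence its benchmark is $q$.

For $t\le m$, we have $F_t(p)=0$, and thus $\Psi_{\omega,t}(p,q)=d$. Also $\|F_t\|\le2G$ on $\Omega$, so
$$\Psi_{\omega,t}(x_t,q)\ge d-2G\sqrt N\|x_t-p\|_\omega\ge\frac d2-\frac{2NG^2}d\|x_t-p\|_\omega^2 .$$
For $t>m$, we have $\|F_t(q)\|\le4Gm/T$, and (4) gives $\Psi_{\omega,t}(x_t,q)\ge-8G^2m^2/(\mu T^2)$.

The first $m$ strategies have the same law under both sequences. Therefore
$$\mathbb E\mathcal R_\omega^{T,\mathrm{II}}+\frac{4NG^2}{\mu d}\,\mathbb E\mathcal R_\omega^{T,\mathrm I}\ge\frac{md}2-\frac{8G^2m^2}{\mu T}\ge\frac{md}4 .$$
For $T\ge2/\epsilon$, one of the two regrets is at least a constant multiple of $T$. ∎

*Corollary 1.* Let $\omega$ be the $i$th unit vector. If $F_i$ does not depend on $x_{-i}$, then (6) follows from convexity of $J_i$ in $x_i$.

Conversely, assume (6). Take $y_i$ in the interior of $\Omega_i$ and $x_i=y_i+\epsilon u$. Dividing (6) by $\epsilon$ and letting $\epsilon\downarrow0$ gives
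$$\big(F_i(y_i,x_{-i})-F_i(y_i,y_{-i})\big)^\top u\ge0\quad\text{for every }u.$$
The two gradients are therefore equal, and continuity extends this to all $y_i\in\Omega_i$. Theorem 1 completes the proof. ∎

### C. Proof of Theorem 2

*Upper bound.* Since $2\sigma^2/\beta+2\sigma t+\beta t^2/2\ge0$, the parameters (9) satisfy
$$w_t\ge Dr+2[\rho]_+t+\tfrac12\beta t^2>0,$$
and Lemma 2 applies.

Let $S=\sum_t(x_t-x^*)$. The benchmark is interior, so $\sum_tF_t(x^*)=0$, and hence $\sum_tF_t(x_t)=AS$. Put $\vartheta=\delta/C_x\le1$ and $y=x^*-\vartheta S/T$. Then $\|y-x^*\|\le\delta$, so $y\in\Omega$. Moreover,
$$\begin{aligned}
\sum_tF_t(x_t)^\top(x_t-y)&\ge\sum_tF_t(x_t)^\top(x_t-x^*)+\vartheta\mu\|S\|^2/T,\\
\sum_t\|x_t-y\|^2&=\sum_t\|x_t-x^*\|^2+(2\vartheta+\vartheta^2)\|S\|^2/T,\\
\sum_t(x_t-y)&=(1+\vartheta)S.
\end{aligned}$$
Sum (12) over the players, using the blocks of $y$. By (3), (7) and $\rho\le\sigma$,
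$$\begin{aligned}
\mathcal R^T&\le\sum_t\Big(F_t(x_t)^\top(x_t-x^*)-\rho\|x_t-x^*\|^2\Big)\\
&\le\big(-\vartheta\mu+3\vartheta[\rho]_++2\beta T\big)\frac{\|S\|^2}T+C(1+\lambda_T+DW).
\end{aligned}$$
The coefficient of $\|S\|^2/T$ is nonpositive, because $3[\rho]_+\le\mu/2$ and $2\beta T=\vartheta\mu/2$.

Since $T<2Dn$ and $r$ is bounded below, $1+\lambda_T=\mathcal O(Dr)$. It remains to prove $W=\mathcal O(r)$. We have $[\rho]_+\ge\mu[\sigma]_+/(6L)$, so the substitution $t=Du$ gives
$$W\le C\int_0^\infty\frac{du}{r+[\sigma]_+u+u^2/n}.$$
If $\sigma\le n^{-1/3}$, then $r\ge n^{1/3}\log2$, and the integral is at most $\frac\pi2\sqrt{n/r}=\mathcal O(r)$. If $\sigma>n^{-1/3}$, then $r\ge\sigma^{-1}\log2$. Splitting at $u=\sigma n$ bounds the integral by $\sigma^{-1}\log(1+2\sigma^3n)+\sigma^{-1}=\mathcal O(r)$.

*Lower bound.* We specify $n$ blocks and let $\zeta$ be the average of $\xi_1,\dots,\xi_n$. In the last $T-nD$ rounds we use $b_t=\kappa\zeta Ae$. These rounds leave the benchmark unchanged and contribute nonnegative regret by (4). So (15) with $\nu=n$ gives a lower bound on $\mathcal M^T/(\kappa^2D)$.

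Run the walk for $m\le n/2$ blocks, and set $\xi_k=p_k=p_{m+1}$ for $k>m$. With $\chi_j=(1+(n-j)\gamma_j)/n$,
$$\zeta=\sum_{j\le m}\chi_j\varepsilon_j,\qquad p_k-\zeta=\sum_{j\le m,\ j<k}\frac{j\gamma_j-1}n\,\varepsilon_j-\sum_{k\le j\le m}\chi_j\varepsilon_j .$$
The first sum in the second formula is $\mathbb E_{k-1}[p_k-\zeta]$. By orthogonality of the $\varepsilon_j$, the right side of (15) equals
$$\sum_{j\le m}V_j\Big(\alpha\chi_j-\sigma j\chi_j^2-(K+\sigma)(n-j)\frac{(j\gamma_j-1)^2}{n^2}\Big).$$
Put $K'=K+L$. We have $\chi_j\ge\gamma_j/2$, $\chi_j^2\le2\gamma_j^2+2/n^2$ and $(j\gamma_j-1)^2\le j^2\gamma_j^2+1$. Hence
$$\frac{\mathcal M^T}{\kappa^2D}\ge\sum_{j\le m}\Big(\frac\mu4\gamma_j+\frac{[-\sigma]_+}8j\gamma_j^2-2[\sigma]_+j\gamma_j^2-\frac{K'}nj^2\gamma_j^2\Big)-2K'. \tag{16}$$
For the constant gains $\gamma_j=(2m)^{-1/2}$, this yields
$$\frac{\mathcal M^T}{\kappa^2D}\ge\frac\mu6\sqrt m+\frac{[-\sigma]_+}{32}m-[\sigma]_+m-\frac{K'm^2}{2n}-2K'. \tag{17}$$
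Both bounds also hold for $m=0$. Below, $\epsilon>0$ is a sufficiently small constant depending only on $\mu$ and $L$.

1) If $\sigma\le n^{-1/3}$, take $m=\lfloor\epsilon n^{2/3}\rfloor$ in (17). The right side is at least $(\mu\sqrt\epsilon/6-\epsilon-K'\epsilon^2/2)n^{1/3}-C$.

2) If $\sigma<0$, take $m=\lfloor\epsilon|\sigma|n\rfloor$ in (17). The right side is at least $(\epsilon/32-K'\epsilon^2/2)\sigma^2n-C$.

3) If $\sigma>n^{-1/3}$, take $m=\lfloor\sigma n/(2L)\rfloor$ and $\gamma_j=\epsilon\sigma/(1+\sigma^2j)$. Then $\sum_j\gamma_j^2\le\epsilon^2$, $\sigma j\gamma_j\le\epsilon$ and $j^2\gamma_j/n\le\epsilon/(2L)$. So each summand in (16) is at least $\mu\gamma_j/8$. Comparison with an integral gives
$$\sum_{j\le m}\gamma_j\ge\frac\epsilon\sigma\log\Big(1+\frac{\sigma^3n}{2L}\Big)-\epsilon L\ge\epsilon\min\Big\{1,\frac1{2L}\Big\}\,r-\epsilon L .$$

Since $r\le n^{1/3}$ for $\sigma>0$, these cases show that $\mathcal M^T/D\ge c_1r-C$ for a constant $c_1>0$.

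To remove the additive constant, let all $\xi_k$ equal one uniformly random sign. By (4), every round contributes nonnegative regret, and each round of the first block contributes at least $\mu\kappa^2/2$ in expectation. Thus $\mathcal M^T/D\ge c_2:=\mu\kappa^2/2$. The two bounds together give $\mathcal M^T/D\ge c_1c_2r/(C+c_2)$. ∎

### D. Proof of Theorem 3

Fix a horizon-free algorithm and put $c_0=\mu\kappa^2/32=\mu\delta^2/3200$. We show that every deterministic prefix $\xi_1,\dots,\xi_{k_0}\in[-10,10]$ has a strictly longer extension $\xi_1,\dots,\xi_n\in[-10,10]$ with
$$\mathbb E\mathcal R^{nD}\ge c_0D\sqrt n .$$
Applying this repeatedly produces the required infinite sequence.

The idea is to follow the walk by a double-or-nothing phase. This phase makes the current scalar an almost unbiased prediction of the final average, so that the negative term in (15) disappears.

*Construction.* Let $m\ge\max\{10k_0,1\}$ and $M\ge1$ be integers, and put $n_j=3^j(k_0+m)$. After the prefix, run the walk for $m$ blocks with constant gain $\gamma=(2m)^{-1/2}$. Let $\pi_0$ be its final state. Write $\bar\xi_k$ for the average of $\xi_1,\dots,\xi_k$, and define
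$$d_j=\pi_j-\bar\xi_{n_j}.$$
Since $|\pi_0|\le1$ and $|\bar\xi_{n_0}|\le2$, we have $|d_0|\le3$.

For $j=0,\dots,M-1$, toss a fair coin at the end of block $n_j$, and include it in $\mathcal F_{n_j}$. On heads, stop with $\nu=n_j$. On tails, set $\pi_{j+1}=\pi_j+d_j$ and use $\xi_k=\pi_{j+1}$ for $n_j<k\le n_{j+1}$. After $M$ tails, stop with $\nu=n_M$.

On tails, $\bar\xi_{n_{j+1}}=\frac13\bar\xi_{n_j}+\frac23\pi_{j+1}$, so $d_{j+1}=\frac23d_j$. Consequently $d_j=(2/3)^jd_0$, and we use this formula to define $d_j$ on all outcomes. It also follows that $|\pi_j|\le1+3|d_0|\le10$. In addition,
$$\mathbb E\sqrt\nu\le\sum_{j\ge0}2^{-j}\sqrt{n_j}=\frac{\sqrt{n_0}}{1-\sqrt3/2}\le8\sqrt m. \tag{18}$$

*The final average.* If $\nu=n_j$, then $\zeta=\bar\xi_\nu=\pi_j-d_j$. Condition on the walk and on the first $j$ coins being tails. The conditional mean of $\zeta$ is then
$$\pi_j-2^{-(M-j)}d_M. \tag{19}$$
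Indeed, this holds for $j=M$, and backward induction follows from
$$\tfrac12(\pi_j-d_j)+\tfrac12\big(\pi_j+d_j-2^{-(M-j-1)}d_M\big)=\pi_j-2^{-(M-j)}d_M .$$

*The regret.* We evaluate (15) with $\sigma=0$ over three ranges of blocks.

1) On the prefix, $\varepsilon_k=0$ and $|p_k-\zeta|\le20$. These blocks contribute at least $-400Kk_0$.

2) Given the whole walk, $\zeta$ has mean $\pi_0-3^{-M}d_0$ by (19). For a block of the walk, it follows that
$$\mathbb E[\varepsilon_k\zeta]\ge\gamma/2-6\cdot3^{-M},\qquad\big|\mathbb E_{k-1}[p_k-\zeta]\big|\le3\cdot3^{-M}.$$
For fixed $m$ and $M\to\infty$, these blocks contribute at least $\mu\sqrt{m/8}-o(1)$.

3) Let $n_{j-1}<k\le n_j$ with $1\le j\le M$. The event $\{k\le\nu\}$ has probability $2^{-j}$. On it, $\varepsilon_k=0$ and $\mathbb E_{k-1}[p_k-\zeta]=2^{-(M-j)}d_M$. These blocks contribute at least
$$-K\sum_{j=1}^M2^{-j}n_j\,4^{-(M-j)}\cdot9\Big(\frac49\Big)^M\ge-11Kn_0\Big(\frac23\Big)^M,$$
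which tends to zero as $M\to\infty$.

Choose $m$ so large that $\mu\sqrt{m/8}-400Kk_0>\mu\sqrt m/4$, and then choose $M$ large. By (15) and (18),
$$\mathbb E\mathcal R^{\nu D}\ge\tfrac14\mu\kappa^2D\sqrt m\ge c_0D\,\mathbb E\sqrt\nu .$$
So some realization of the walk and the coins has regret at least $c_0D\sqrt\nu$ in expectation over the seed. The algorithm is horizon-free, so its play does not depend on the time at which the regret is evaluated. This realization is therefore the required extension. ∎

### E. Proof of Proposition 1

The upper bound is Theorem 1. For the lower bound, take $e=(1,-1)^\top/\sqrt2$ and $\kappa=\sqrt2$, so that $Ae=e$ and $\alpha=1$. Run the walk for $m=\lfloor n/2\rfloor\ge1$ blocks with gain $\gamma=(2m)^{-1/2}$, and let $\bar\xi_m$ be the average of its scalars. Then draw $\zeta\in\{-1,1\}$ with conditional mean $p_{m+1}$. In all remaining rounds use $b_t=\kappa\xi'e$, where
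$$\xi'=\zeta+\frac{mD}{T-mD}(\zeta-\bar\xi_m).$$
Since $|\xi'|\le3$, the sequence is admissible. Its benchmark is the corner $x^*=\zeta(1,-1)^\top$.

For $t>mD$, the vector $F_t(x^*)$ is a nonpositive multiple of $x^*$. Hence $F_t(x^*)^\top(x-x^*)\ge0$ on $\Omega$, and these rounds contribute nonnegative regret by (4).

For $k\le m$, we have $\mathbb E_{k-1}[p_k-\zeta]=0$ and $\mathbb E[\varepsilon_k\zeta]=\gamma V_k\ge\gamma/2$. Lemma 3 gives
$$\mathbb E\mathcal R^T\ge\kappa^2Dm\gamma/2=D\sqrt{m/2},$$
which is of order $\sqrt{DT}$. ∎
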